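\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Nb}{\mathcal{N}}
\begin{document}
\title{Recover the Graph from a Low-Dimensional\\ DeepWalk Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DeepWalk, due to Perozzi et al.\cite{perozzi}, turns the nodes of a graph into short vectors. Yang and Liu\cite{yang} showed that, in unrestricted dimension, its optimum is the logarithm of an average of random walk powers. Chanpuriya et al.\cite{backwards} asked whether the graph can be recovered from the embedding, and proved that it can when the dimension equals the number of nodes $n$ and the window tends to infinity. We remove both restrictions. For every window $t$ and every connected graph of maximum degree $\Delta$, we recover all edges in polynomial time from any local minimum of the softmax objective with small weight decay, in dimension $\mathrm{poly}(t,\Delta)\log^2 n$. The only exception is the balanced complete bipartite graph with an even window, where recovery is impossible. Without weight decay we recover almost all edges. In section $3$ we show that dimension $\Omega(\Delta)$ is necessary for stable recovery, and that the variant of DeepWalk based on truncated eigendecomposition needs dimension linear in $n$.
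\end{abstract}

\section{Notation}
Let $G=(V,E)$ be a connected simple graph on $n\ge3$ labelled nodes, with adjacency matrix $a$. Node $i$ has neighborhood $\Nb(i)$ and degree $k_i$. The smallest and largest degrees are $k_{\min}$ and $\Delta\ge2$. Put
$$D=\mathrm{diag}(k_i),\qquad A=D^{-1}a,\qquad S=D^{1/2}AD^{-1/2},\qquad \pi_i=\frac{k_i}{2|E|}.$$
The matrix $S$ is symmetric, with spectrum in $[-1,1]$. For a window size $t\ge1$, let
$$f(x)=x+x^2+\dots+x^t,\qquad P=f(A)/t.$$
Then $P$ is stochastic and $\pi^TP=\pi^T$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms, and $\ip{X}{Y}=\sum_{i,j}X_{ij}Y_{ij}$.

An embedding of dimension $d$ is a pair $W,H\in\mathbb{R}^{n\times d}$ with rows $w_i,h_j$. It defines $M=WH^T$ and $Q_{ij}=e^{M_{ij}}/\sum_v e^{M_{iv}}$. For an infinitely long walk, the softmax loss of DeepWalk\cite{yang} and its version with weight decay $\lambda$ are
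$$\ell(M)=-\sum_{i,j}\pi_iP_{ij}\log Q_{ij},\qquad
\ell_\lambda(W,H)=\ell(M)+\frac\lambda2\sum_i\pi_i(|w_i|^2+|h_i|^2).$$
Let $R=P-Q$ and $\Xi=D^{1/2}RD^{-1/2}$. The first two derivatives of $\ell$ in a direction $Y$ are
\begin{equation}\label{deriv}
-\sum_{i,j}\pi_iR_{ij}Y_{ij}\qquad\text{and}\qquad\sum_i\pi_i\,\mathrm{Var}_{j\sim Q_i}(Y_{ij}).
\end{equation}

If $t$ is even and $G=K_{n/2,n/2}$, then every entry of $P$ is $1/n$. The objective is then the same for all balanced bipartitions, so no embedding can reveal the edges. \emph{We exclude this case from now on.}

Call $(G,t)$ \emph{monotone} if $t$ is odd or all eigenvalues of $S$ are at least $-1/3$. Our statements involve a parameter $\kappa$. They always hold with $\kappa=\Delta^6$. In the monotone case they hold with $\kappa=\Delta$, by a simpler algorithm. Put
$$\varepsilon=\frac{c_0}{t\kappa\log\Delta},$$
where $c_0>0$ is a sufficiently small absolute constant. The task is to compute $E$ from $(W,H)$.

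\section{Proof}
Chanpuriya et al.\cite{backwards} posed the problems of embedding inversion and graph recovery. Their theorem takes $|E|$ and the full $n\times n$ pointwise mutual information (PMI) matrix as input. It requires $t\to\infty$ and a non-bipartite graph with nonsingular adjacency matrix. For finite $t$ or $d<n$ their evidence is experimental, as is that of Shen et al.\cite{shen}. Imbri\v{s}ak and Tisani\'c\cite{imbrisak} reconstruct graphs numerically from random walk co-visitation data. Invertible embeddings of dimension $2\Delta+1$ are known to exist\cite{exact}, but they are constructed for that purpose. Wu et al.\cite{wu} proved approximate edge recovery for linear graph neural networks on random graphs, in dimension exponential in the depth.

In this section we prove three theorems. The first inverts the matrix $P$, and the others invert trained embeddings.

\begin{theorem}\label{matrix}
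There is a polynomial-time algorithm that, given $t$, the degrees and any stochastic matrix $Q$, outputs an edge set $\hat E$ such that
\begin{enumerate}
\item[(a)] $\hat E=E$ if $\|\Xi\|\le\varepsilon$;
\item[(b)] $|\hat E\triangle E|\le Ct^2\kappa^2\|\Xi\|_F^2$, where $C$ is an absolute constant.
\end{enumerate}
If $\|\Xi\|\le c_0/(t\Delta^2)$, the degrees can be computed from $Q$ and $|E|$. In particular, $P$ and $|E|$ determine $G$ for every finite $t$.
\end{theorem}

\begin{theorem}\label{decay}
Let $0<\lambda\le\varepsilon/3$ and $d\ge3\lambda^{-4}\log^2n$. Let $(W,H)$ be a local minimum of $\ell_\lambda$, or more generally a critical point with positive semidefinite Hessian. Then the algorithm, applied to its matrix $Q$, returns $E$ exactly. With $\kappa=\Delta^6$ it needs only $W$, $H$, $t$ and $|E|$.
\end{theorem}

For $\lambda=\varepsilon/3$ the required dimension is $O((t\kappa\log\Delta)^4\log^2n)$.

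\begin{theorem}\label{nodecay}
Let $0<\alpha<1$ and $\delta=\alpha k_{\min}/(16Ct^2\kappa^2)$. Let $L_d$ be the infimum of $\ell(WH^T)$ in dimension $d$. For all but at most $(\log n)/\delta$ values of $d$, every embedding of dimension $d$ with $\ell(WH^T)\le L_d+\delta$ gives $|\hat E\triangle E|\le\alpha|E|$ when the degrees are known.
\end{theorem}

Yang and Liu, following Levy and Goldberg\cite{levy}, treat the entries of $M$ as free variables and obtain $Q=f(A)/t$. We read this identity as an equation for $A$. Sections 2.1 and 2.2 show that it remains approximately true in low dimension, and sections 2.3 to 2.5 solve it. The main difficulty is an even window, such as the customary $t=10$. Then $f$ is not injective, and each negative eigenvalue of $P$ generally has two possible origins.

\subsection{Weight Decay}
We average the Hessian inequality over the $d$ coordinates, a device used by Mei et al.\cite{mei} for low-rank semidefinite programs. To control the operator norm, we first need bounds that hold at every node.

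\begin{lemma}\label{op}
If $0<\lambda\le(2\Delta)^{-1/2}$, every critical point of $\ell_\lambda$ with positive semidefinite Hessian satisfies
$$\|\Xi\|\le\lambda+\frac{3\log^2n}{\lambda^3d}.$$
\end{lemma}
\begin{proof}
By \eqref{deriv}, the gradient vanishes exactly when
$$\lambda w_i=\sum_jR_{ij}h_j,\qquad\lambda\pi_jh_j=\sum_i\pi_iR_{ij}w_i.$$
The rows of $R$ sum to zero, so the first equation gives
$$\lambda|w_i|^2=\sum_jR_{ij}M_{ij}=\sum_jR_{ij}\log Q_{ij}\le-\sum_jQ_{ij}\log Q_{ij}\le\log n.$$

Summing the second equation over $j$ gives $\sum_j\pi_jh_j=0$. By Jensen's inequality $\sum_v\pi_ve^{M_{iv}}\ge1$, and hence $Q_{ij}e^{-M_{ij}}\le\max_v\pi_v\le\Delta\pi_j$. Since $x\ge1-e^{-x}$, it follows that $Q_{ij}M_{ij}\ge Q_{ij}-\Delta\pi_j$.

Put $\rho_j=\sum_i\pi_iQ_{ij}/\pi_j$. Take the inner product of the second equation with $h_j/\pi_j$ and use $\pi^TP=\pi^T$:
$$\lambda|h_j|^2\le|h_j|\sqrt{\frac{\log n}{\lambda}}-\rho_j+\Delta
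\le\frac\lambda2|h_j|^2+\frac{\log n}{2\lambda^2}-\rho_j+\Delta.$$
As $\Delta\le(\log n)/(2\lambda^2)$, we have for all $i,j$
\begin{equation}\label{norms}
|w_i|^2\le\frac{\log n}{\lambda},\qquad|h_j|^2\le\frac{2\log n}{\lambda^3},\qquad\rho_j\le\frac{\log n}{\lambda^2}.
\end{equation}

Now take $x,y\in\mathbb{R}^n$ with $\sum_i\pi_ix_i^2=\sum_j\pi_jy_j^2=1$. Add $sx$ to column $r$ of $W$ and $sy$ to column $r$ of $H$. This changes $M_{ij}$ by $s(x_iH_{jr}+y_jW_{ir})+s^2x_iy_j$. The second derivative of $\ell_\lambda$ at $s=0$ is nonnegative, so
$$2\sum_{i,j}\pi_iR_{ij}x_iy_j\le2\lambda+2\sum_{i,j}\pi_iQ_{ij}(x_i^2H_{jr}^2+y_j^2W_{ir}^2).$$
Averaging over $r=1,\dots,d$ and applying \eqref{norms} gives
$$\sum_{i,j}\pi_iR_{ij}x_iy_j\le\lambda+\frac{2\log n+\log^2n}{\lambda^3d}.$$
The supremum of the left side over $x,y$ is $\|\Xi\|$.
\end{proof}

Under the hypotheses of Theorem~\ref{decay} we get $\|\Xi\|\le2\lambda<\varepsilon$. Also $\varepsilon\le c_0/(t\Delta^2)$ when $\kappa=\Delta^6$. Thus Theorem~\ref{decay} follows from Theorem~\ref{matrix}.

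\subsection{No Weight Decay}
A large residual lets one more dimension lower the loss, and this can happen only a few times. B\l{}asiok et al.\cite{blasiok} used such a counting argument over network sizes to obtain multicalibration.

\begin{lemma}\label{frob}
Every embedding of dimension $d$ satisfies
$$\sum_{i,j}\pi_iR_{ij}^2\le2(\ell(M)-L_{d+1}).$$
\end{lemma}
\begin{proof}
Draw $\sigma$ uniformly from $\{\pm1\}^n$ and put $z=R\sigma$. The matrix $M+z\sigma^T$ has rank at most $d+1$. By \eqref{deriv}, the derivative of $\ell$ at $M$ in the direction $z\sigma^T$ is $-\sum_i\pi_iz_i^2$. The second derivative in that direction is everywhere at most $\sum_i\pi_iz_i^2$. Hence $L_{d+1}\le\ell(M)-\frac12\sum_i\pi_iz_i^2$. Finally, $\mathbb{E}z_i^2=\sum_jR_{ij}^2$.
\end{proof}

We have $\log n=L_0\ge L_1\ge\dots\ge0$, so $L_d-L_{d+1}>\delta$ for at most $(\log n)/\delta$ values of $d$. For any other $d$, an embedding with loss at most $L_d+\delta$ has
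$$\|\Xi\|_F^2=\sum_{i,j}\frac{k_i}{k_j}R_{ij}^2\le\frac{2|E|}{k_{\min}}\cdot4\delta.$$
Theorem~\ref{matrix}(b) then gives $|\hat E\triangle E|\le\alpha|E|/2$, which proves Theorem~\ref{nodecay}. It remains to prove Theorem~\ref{matrix}.

\subsection{Monotone Case}
Let $F=f(S)$, and let $\hat F$ be the symmetric part of $tD^{1/2}QD^{-1/2}$. Then $\|\hat F-F\|\le t\|\Xi\|$ and $\|\hat F-F\|_F\le t\|\Xi\|_F$.

Let $g:\mathbb{R}\to[-8,8]$ be $8$-Lipschitz. We use two facts about symmetric matrices $X,Y$. First,
$$\|g(X)-g(Y)\|_F^2=\sum_{r,s}(g(x_r)-g(y_s))^2(\xi_r^T\zeta_s)^2\le64\|X-Y\|_F^2,$$
where $(x_r,\xi_r)$ and $(y_s,\zeta_s)$ are orthonormal eigenpairs. Second, Aleksandrov and Peller\cite[(1.1)]{ap} proved that $\|X-Y\|\le\theta\le1$ implies $\|g(X)-g(Y)\|\le C'\theta(1+\log(1/\theta))$, with $C'$ absolute. Taking $\theta=t\varepsilon$ and $c_0$ small, we obtain
\begin{equation}\label{stable}
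\begin{aligned}
\|g(\hat F)-g(F)\|_F&\le8t\|\Xi\|_F,\\
\|g(\hat F)-g(F)\|&\le1/(100\kappa)\qquad\text{if }\|\Xi\|\le\varepsilon.
\end{aligned}
\end{equation}

We have $f'\ge1$ on $[0,1]$, and
\begin{equation}\label{fprime}
(1-x)^2f'(x)=1-(t+1)x^t+tx^{t+1}.
\end{equation}
For odd $t$ the right side is at least $1$ on $[-1,0]$. For even $t$ it is at least $16/27$ on $[-1/3,0]$. So $f'\ge1/4$ on $[-1,1]$ in the first case and on $[-1/3,1]$ in the second. Let $g$ be the inverse of $f$ on that interval, extended continuously by constants. If $(G,t)$ is monotone, then $g(F)=S$.

Output the pairs $i\ne j$ with $\sqrt{k_ik_j}\,g(\hat F)_{ij}>1/2$. Each wrong pair has $|g(\hat F)_{ij}-S_{ij}|\ge1/(2\Delta)$. Thus \eqref{stable} gives parts (a) and (b) with $\kappa=\Delta$.

\subsection{Even Window}
Now let $t$ be even and $\kappa=\Delta^6$. We first reduce the equation $f(S)=F$ to a quadratic equation. We then show that the quadratic is strictly monotone on simple graphs with given degrees, and turn that inequality into a convex program.

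\begin{lemma}\label{quad}
There are $8$-Lipschitz functions $\phi:\mathbb{R}\to[0,1]$ and $\psi:\mathbb{R}\to[-1,2]$ such that
$$x^2+x+\phi(f(x))\,x=\psi(f(x))\qquad\text{for all }x\in[-1,1].$$
\end{lemma}
\begin{proof}
We have $f(-1)=f(0)=0$. By \eqref{fprime}, $f$ first decreases and then increases on $[-1,0]$. Let $\nu_*$ be its minimum. For $\nu\in(\nu_*,0]$ the equation $f(-u)=\nu$ has two solutions $0\le u_1<u_2\le1$, which merge at $\nu_*$. On $[\nu_*,0]$ put
$$\phi(\nu)=u_1+u_2-1,\qquad\psi(\nu)=-u_1u_2.$$
The required identity then reads $(x+u_1)(x+u_2)=0$. For $x\in[0,1]$ put $\phi(f(x))=0$ and $\psi(f(x))=x+x^2$. This piece of $\psi$ is $1$-Lipschitz because $f'(x)\ge1+2x$. The definitions agree at $\nu=0$. Extend both functions continuously by constants.

Since $-f(-u)=u(1-u)(1+u^2+\dots+u^{t-2})$, we have $u_1(1-u_1)\ge u_2(1-u_2)$. This means $u_1+u_2\ge1$, so $\phi\ge0$.

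It remains to bound the derivatives on $(\nu_*,0)$. Put $q=1+\nu$. Both roots satisfy $q(1+u)=1+u^{t+1}$, so $q\ge1/2$. Subtracting the two equations gives $q=\sum_{r=0}^tu_1^ru_2^{t-r}$. With $\gamma_s=(t+1)u_s^t$, the AM--GM inequality gives
$$\sqrt{\gamma_1\gamma_2}\le q\le(\gamma_1+\gamma_2)/2.$$
Let $p_1=q-\gamma_1>0$ and $p_2=\gamma_2-q>0$. The two inequalities say that $q(p_2-p_1)\le p_1p_2$ and $p_1\le p_2$. Therefore
$$0\le\frac1{p_1}-\frac1{p_2}\le2,\qquad
p_2\ge\frac{\gamma_2-\gamma_1}2\ge\frac q2\Big(1-\frac{u_1}{u_2}\Big)\ge\frac{u_2-u_1}4.$$
Implicit differentiation in $\nu$ gives $u_1'=-(1+u_1)/p_1$ and $u_2'=(1+u_2)/p_2$. Hence
\begin{align*}
\phi'&=-(1+u_1)\Big(\frac1{p_1}-\frac1{p_2}\Big)+\frac{u_2-u_1}{p_2}\in[-4,4],\\
\psi'&=u_2(1+u_1)\Big(\frac1{p_1}-\frac1{p_2}\Big)+\frac{u_2-u_1}{p_2}\in[0,8].\qedhere
\end{align*}
\end{proof}

Next we compare $G$ with a candidate simple graph on $V$, with adjacency matrix $b$. Write $S_b=D^{-1/2}bD^{-1/2}$. To obtain an algorithm we work in a Sherali--Adams relaxation\cite{sherali}. Passing from a local proof of uniqueness to a convex program is a standard principle\cite{barak}.

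Let $\mathcal K$ be the following polytope. A point $\mu\in\mathcal K$ assigns to each set $U$ of at most four nodes a probability distribution on the simple graphs on $U$, consistently under restriction. This defines a linear expectation $\pE$ for sums of functions of $b$ that each involve at most four nodes. We require, for all $i\ne j$,
\begin{equation}\label{deg}
\sum_v\pE\,b_{iv}=k_i,\qquad\sum_v\pE\,b_{ij}b_{iv}=k_i\,\pE\,b_{ij}.
\end{equation}
There are $O(n^4)$ variables and constraints, and the point mass $\mu_G$ at $b=a$ lies in $\mathcal K$. Put
$$\err(\mu)=\sum_{i<j}|\pE\,b_{ij}-a_{ij}|,\qquad\eta=\frac1{48\Delta^6}.$$

\begin{lemma}\label{mono}
For every $\mu\in\mathcal K$,
$$\pE\,\ip{S_b+S_b^2-S-S^2}{S_b-S}\ge8\eta\,\err(\mu).$$
\end{lemma}
\begin{proof}
Let $B$ be half the left side, and give node $i$ the weight $\omega_i=1/k_i$. Weights are at least $\Delta^{-1}$, and distinct weights differ by at least $\Delta^{-2}$. Expanding,
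\begin{equation}\label{expand}
B=\pE\sum_{i<j}\omega_i\omega_j\Big[(b_{ij}-a_{ij})^2+(b_{ij}-a_{ij})\sum_v\omega_v(b_{iv}b_{jv}-a_{iv}a_{jv})\Big].
\end{equation}
Call a pair \emph{red} if it is an edge of $a$ only, \emph{blue} if it is an edge of $b$ only, and \emph{common} if it is an edge of both. Red and blue pairs are \emph{colored}. A colored pair is an edge of its \emph{own} graph and a non-edge of the \emph{other} graph.

In \eqref{expand}, a colored pair $ij$ contributes $\omega_i\omega_j$. A triple $\{i,j,v\}$ contributes an integer multiple of $\omega_i\omega_j\omega_v$, to which each of its pairs adds $0$ or $\pm1$. A pair adds $-1$ exactly when it is colored, the remaining two pairs lie in the other graph, and they are not both common. So only two kinds of triple contribute negatively:
\begin{itemize}
\item a \emph{rainbow} triple, with one red, one blue and one common pair, has multiple $-2$;
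\item a \emph{mixed} triple, with two pairs of one color and one pair of the other color, has multiple $-1$.
\end{itemize}

\emph{Step 1: pairs pay for triples.} Let $ij$ be colored, with $\omega_i\ge\omega_j$. For every $v\ne i,j$ it sends to $\{i,j,v\}$ the amount
$$\omega_i\omega_j^2\cdot\mathbf 1[iv\text{ in the other graph}]+\omega_i\omega_j(\omega_i-\omega_j)\cdot\mathbf 1[iv\text{ in its own graph}].$$
If $\omega_i=\omega_j$, we average this rule with the rule in which $i$ and $j$ are exchanged.

When $b$ has the same degrees as $a$, node $i$ has $k_i$ neighbors $v\ne j$ in the other graph and $k_i-1$ in the pair's own graph. The pair therefore keeps $\omega_i\omega_j|\omega_i-\omega_j|$. The same count holds under $\pE$ by \eqref{deg}, because the indicator that $ij$ is colored is $b_{ij}$ or $1-b_{ij}$.

Define the \emph{balance} of a colored pair to be $\omega_i\omega_j|\omega_i-\omega_j|$, and that of any other pair to be zero. The balance of a triple is its contribution plus what it receives. Then $B$ is the sum of all expected balances.

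\emph{Step 2: all balances are nonnegative.} In a rainbow triple, let the colored pairs meet at a node of weight $x$, and let the other weights be $y,z$. The pair with weights $x,y$ sends $xy^2$ if $x\ge y$. If $y>x$ it sends $x^2y+xy(y-x)$, which is again $xy^2$. So the balance is
$$xy^2+xz^2-2xyz=x(y-z)^2\ge0.$$

In a mixed triple, let the two pairs of equal color meet at a node of weight $x$, and let the other weights be $y\ge z$. The third pair sends $yz^2$. If $x>y$, the balance is
$$yz^2+xy(x-y)+xz(x-z)-xyz=(x-y)\big(xy+z(x-z)\big)\ge\Delta^{-4}.$$
If $x\le y$, the pair with weights $x,y$ sends at least $x^2y/2$. The balance is then at least
$$yz^2+\tfrac12x^2y-xyz=\tfrac12y\big((x-z)^2+z^2\big)\ge\tfrac12\Delta^{-3}\ge\Delta^{-4}.$$

Call a pair or triple \emph{heavy} if its balance is at least $\Delta^{-4}$. Mixed triples are heavy, and so are colored pairs of unequal degrees. We also have the following rule.
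\begin{quote}
$(*)$ Suppose that $ij$ is colored, and that a third node $v$ is adjacent to $i$ or $j$ in the other graph. If neither $\{i,j\}$ nor $\{i,j,v\}$ is heavy, then $\{i,j,v\}$ is rainbow.
\end{quote}
Indeed, $\omega_i=\omega_j$, so the triple receives at least $\omega_i^3/2\ge\Delta^{-4}$. As it is not heavy, its contribution is negative and it is not mixed.

\emph{Step 3: balances control the blue pairs.} Call two nodes \emph{twins} if they have the same neighborhood in $G$. Let $\beta_1$ be the expected number of blue pairs of non-twins, and $\beta_2$ that of blue pairs of twins.

For each non-edge $ij$ of $G$ between non-twins, fix a node $v$ adjacent in $G$ to exactly one of them. If $ij$ is blue, $\{i,j,v\}$ cannot be rainbow, since a rainbow triple contains two edges of $G$. By $(*)$, the pair or the triple is heavy. Each triple is used at most three times, so
$$\beta_1\le3\Delta^4B.$$

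Now let $i,i'$ be twins. Their degrees are equal, so $\{i,i'\}$ is never heavy. Suppose first that there are $j\in\Nb(i)$ and $v\in\Nb(j)$ with $\Nb(v)\ne\Nb(i)$, and fix such a choice. Assume that $ii'$ is blue, and that no pair or triple in $\{i,i',j,v\}$ containing $j$ is heavy. By $(*)$, the triple $\{i,i',j\}$ is rainbow. By symmetry we may take $ij$ red and $i'j$ common.
\begin{itemize}
\item If $jv$ is common, apply $(*)$ to $ij$ and $v$. It shows that $iv$ is blue.
\item If $jv$ is red, apply $(*)$ to $jv$ and $i'$. It shows that $i'v$ is blue.
\end{itemize}
Thus a blue $ii'$ forces either a heavy set containing $j$, or a blue pair of non-twins $iv$ or $i'v$.

If no such $j,v$ exist, connectivity implies that $G$ is complete bipartite. Its sides are unequal by our standing assumption, so every red pair is heavy. Fix any $j\in\Nb(i)$. If $ii'$ is blue, then by $(*)$ the triple $\{i,i',j\}$ is heavy or contains a red pair. Again we find a heavy set containing $j$.

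Each of these implications involves at most four fixed nodes, so it holds under $\pE$. A given pair or triple serves at most $3\binom\Delta2$ twin pairs, because it contains $j$ and $i,i'\in\Nb(j)$. A given pair of non-twins serves at most $2\Delta$ twin pairs, because a node has fewer than $\Delta$ twins. Hence $\beta_2\le\frac32\Delta^6B+2\Delta\beta_1$, and
$$\beta_1+\beta_2\le\big(3+6\Delta+\tfrac32\Delta^2\big)\Delta^4B\le6\Delta^6B.$$
By \eqref{deg}, the expected numbers of red and blue pairs are equal. So $\err(\mu)=2(\beta_1+\beta_2)\le12\Delta^6B$, which is the claim.
\end{proof}

We can now give the algorithm. Put $\Phi=\phi(\hat F)\succeq0$ and $\Psi=\psi(\hat F)$. The quantities
$$X=\pE S_b,\qquad Y=\pE S_b^2,\qquad\tau=\pE\,\ip{S_b+S_b^2}{S_b}$$
are linear in $\mu$. Let $\mathcal Z$ be the set of all $n\times n$ matrices with $Z_{ij}\in\{0,(k_ik_j)^{-1/2}\}$. Define
$$J(\mu,Z)=\tau-\ip{X+Y}{Z}+\ip{\Phi X-\Psi}{X-Z}-\eta\|X-Z\|_1$$
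and $J(\mu)=\max_{Z\in\mathcal Z}J(\mu,Z)$.

\begin{algorithm}[ht]
\caption{Recovery for an even window}
\begin{algorithmic}
\STATE Form $\hat F$ from $Q$ and the degrees.
\STATE Compute $\Phi=\phi(\hat F)$ and $\Psi=\psi(\hat F)$.
\STATE Find $\mu\in\mathcal K$ with $J(\mu)\le\min_{\mathcal K}J+\eta$.
\STATE Output the pairs $ij$ with $\pE\,b_{ij}>1/2$.
\end{algorithmic}
\end{algorithm}

For fixed $Z$, the term $\|X-Z\|_1$ is affine on $\mathcal K$, because $0\le X_{ij}\le(k_ik_j)^{-1/2}$. The maximum over $Z$ splits over the entries. So $J$ is the convex quadratic $\ip{\Phi X}{X}$, plus a linear function, plus $n^2$ maxima of two affine functions. It can be minimized to accuracy $\eta$ in polynomial time. All numerical steps need only inverse-polynomial accuracy.

To prove correctness, put $N=\Psi-\Phi S-S-S^2$. By Lemma~\ref{quad},
$$N=\big(\psi(\hat F)-\psi(F)\big)-\big(\phi(\hat F)-\phi(F)\big)S.$$
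By \eqref{stable}, $\|N\|_F\le16t\|\Xi\|_F$, and $\|N\|\le\eta$ if $\|\Xi\|\le\varepsilon$. Let
$$\chi=\sum_{i,j}\max(|N_{ij}|-\eta,0)\le\frac{\|N\|_F^2}{4\eta}.$$
Every matrix $U$ with entries in $[-1,1]$ satisfies $|\ip NU|\le\eta\|U\|_1+\chi$. At the true graph this gives
$$J(\mu_G)=\max_{Z\in\mathcal Z}\big(-\ip N{S-Z}-\eta\|S-Z\|_1\big)\le\chi.$$
For a general $\mu$, take $Z=S$. Lemma~\ref{mono} and $\|X-S\|_1\le2\,\err(\mu)$ give
\begin{align*}
J(\mu)&\ge\pE\,\ip{S_b+S_b^2-S-S^2}{S_b-S}+\ip{\Phi(X-S)}{X-S}\\
&\qquad-\ip N{X-S}-\eta\|X-S\|_1\\
&\ge4\eta\,\err(\mu)-\chi.
\end{align*}
The computed $\mu$ has $J(\mu)\le\chi+\eta$. Thus
$$|\hat E\triangle E|\le2\,\err(\mu)\le\frac\chi\eta+\frac12.$$
The left side is an integer, so it is at most $2\chi/\eta$. If $\|\Xi\|\le\varepsilon$ then $\chi=0$, which proves (a). In general $2\chi/\eta\le128t^2\|\Xi\|_F^2/\eta^2$, which proves (b).

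\subsection{Degrees}
Suppose that $\|\Xi\|\le c_0/(t\Delta^2)$. Write $\bar Q=D^{1/2}QD^{-1/2}=F/t-\Xi$. On an edge of $G$ we have $F_{ij}\ge1/\Delta$, so
$$Q_{ij}Q_{ji}=\bar Q_{ij}\bar Q_{ji}\ge(2t\Delta)^{-2}.$$
Compute a maximum spanning tree on $V$ for the weights $Q_{ij}Q_{ji}$. As $G$ is connected, every pair in this tree satisfies the same bound. Since $|\bar Q_{ij}-\bar Q_{ji}|\le2\|\Xi\|$, every such pair has
$$k_i\,\frac{Q_{ij}}{Q_{ji}}=k_j\,\frac{\bar Q_{ij}}{\bar Q_{ji}}=k_j\big(1+O(c_0/\Delta)\big).$$
So $k_j$ is the integer nearest to $k_iQ_{ij}/Q_{ji}$.

Try each value $1,\dots,n-1$ for the degree of a fixed root, and propagate it along the tree by this rule. The correct guess yields all the degrees. Rounding is monotone, so the sum of the resulting numbers increases strictly with the guess. Hence only the correct guess gives the sum $2|E|$. This completes the proof of Theorem~\ref{matrix}.

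\section{Discussion}
We now look at the matrix of negative sampling, at the smallest possible dimension, and at the truncated factorization.

With negative sampling and unrestricted dimension, the factorized matrix is a known shift of the PMI matrix $\log K$, where $K_{ij}=P_{ij}/\pi_j$\cite{levy,yang,qiu}. Given the degrees, $K$ yields $P$, and Theorem~\ref{matrix} applies. If $G$ is non-bipartite and $a$ is nonsingular, then $K$ is invertible, because $f$ has no zero in $(-1,1]$ except $0$. In that case $\pi=K^{-1}\mathbf 1$, and $|E|$ gives the degrees. Hence the conclusion of Chanpuriya et al.\cite[Theorem 1]{backwards} holds, under their hypotheses, for every finite window.

Next fix $\Delta\ge36$ and let $n\to\infty$ with $\Delta n$ even. Friedman\cite{friedman} proved that almost every $\Delta$-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt{\Delta-1}+o(1)$ in absolute value. Such graphs are connected, and monotone for every $t$. For them Theorem~\ref{nodecay} has only $O(t^2\Delta\log n/\alpha)$ exceptional dimensions. By Theorem~\ref{matrix}(b), its conclusion survives an entrywise error $n^{-3}$ in $Q$. For fixed $t$ and $\alpha\le1/2$, this dimension is optimal up to the factor $\log n$.

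\begin{proposition}
Consider any decoder. Suppose that at least half of the $\Delta$-regular graphs on $V$ have an embedding of dimension $d$ with the following property: on every stochastic matrix entrywise within $n^{-3}$ of $Q$, the decoder makes at most $|E|/2$ errors. If $n$ is large, then $d\ge\Delta/65$.
\end{proposition}
\begin{proof}
We may assume $d\le\Delta$. Consider the polynomials $M_{ij}-M_{iv}-sn^{-4}$ for $i,j,v\in V$ and integers $|s|\le n^5$. Their signs locate a maximum of each row of $M$. They also determine each gap to that maximum up to $n^{-4}$, unless the gap exceeds $n$. For large $n$ they therefore determine $Q$ up to $n^{-3}$.

By Warren's theorem\cite{warren,alon}, $m$ quadratic polynomials in $r\le m$ variables have at most $(16em/r)^r$ sign patterns. Here $r=2nd$, so there are at most $n^{16nd}$ patterns. Run the decoder on one matrix $Q$ from each pattern. Each output is within $\Delta n/4$ errors of at most $n^{\Delta n/4}e^{O(n)}$ graphs. There are at least $n^{\Delta n/2}e^{-O(n)}$ labelled $\Delta$-regular graphs\cite{bender}. Hence $16d\ge\Delta/4-o(1)$.
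\end{proof}

The experiments of Chanpuriya et al.\ use NetMF\cite{qiu}. It replaces training by a best rank-$d$ approximation, in Frobenius norm, of the matrix $M^+_{ij}=\log\max(1,K_{ij})$. They observed that individual edges are often lost. In the worst case this cannot be avoided.

\begin{proposition}
Fix $t\ge2$ and let $n=5m$ be large. There are $3^m$ connected labelled graphs with the same degrees and with $\Delta=6$ whose matrices $M^+$ have the same best rank-$d$ approximations for all $d\le m/(t+1)$. Any decoder of these approximations makes more than $|E|/4$ errors on one of the graphs.
\end{proposition}
\begin{proof}
Take a path of $m$ hubs. Join each hub to its own group of four nodes, and place any of the three perfect matchings on each group. Then $|E|=7m-1$. Let $\mathcal U$ be the space of vectors that are constant on each group.

The Klein four-group permutes each group transitively and preserves every matching. So $M^+$ preserves $\mathcal U$ and $\mathcal U^\perp$, and on $\mathcal U^\perp$ it is block diagonal over the groups. The $3^m$ graphs differ by permutations inside the groups, which fix $\mathcal U$ pointwise. Hence $M^+$ restricted to $\mathcal U$ is the same for all of them.

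If $i,j$ lie in one group, or $i=j$ is a hub, then walks of length two give $P_{ij}\ge1/(12t)$. Thus $M^+_{ij}=\log n+O_t(1)$ for these entries. Vectors in $\mathcal U^\perp$ sum to zero on each group, so $M^+$ has norm $O_t(1)$ there. On the other hand, every $(t+1)$-th hub spans a diagonal principal submatrix with entries $\log n+O_t(1)$. By interlacing, at least $m/(t+1)$ eigenvalues are at least $\log n-O_t(1)$. So the $d$ leading eigenvectors lie in $\mathcal U$, and the best approximations do not depend on the matchings.

Two graphs with different matchings in every group differ in $4m$ pairs. Any output is at distance at least $2m>|E|/4$ from one of them.
\end{proof}

On these same graphs, Theorem~\ref{decay} recovers every edge in dimension $O_t(\log^2n)$. So training the softmax objective can reveal far more than truncating the associated matrix to the same rank.

Our low-dimensional guarantees concern simple graphs and the full softmax loss of an infinite walk. We make no claim about negative sampling or hierarchical softmax in low dimension. Exact recovery uses weight decay, and for general graphs with an even window its dimension bound contains $\Delta^{24}$, which we do not expect to be sharp.

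\end{document}
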